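# How Much Can Safe Screening Shrink a Branch-and-Bound Tree for $\ell_0$-Regression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe screening for $\ell_0$-regression was introduced with the expectation that it speeds up branch-and-bound by a factor exponential in the number $s$ of variables fixed. We determine the true worst-case factor in tree size when nodes are bounded by the perspective relaxation. For the smallest tree it is exactly $s+1$. For most-fractional branching on the regularized problem with a strong ridge term it is $n^{\kappa\pm O(1)}$, where $\kappa$ measures the conditioning of the design. This upper bound does not depend on $s$, and it holds even if probing and screening cuts are applied at every node. The matching lower bound needs only one fixed variable. Screening can also do harm: one safe fixing can turn an instance solved with $O(n^2)$ leaves into one on which every rule that branches on fractional variables needs $2^{\Omega(n)}$.

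## 1. Introduction

Given a matrix $A\in\mathbb R^{m\times n}$ with columns $A_i$ and a response $y\in\mathbb R^m$, sparse ridge regression takes one of the forms

$$\min_x\ \|y-Ax\|^2+\tfrac1\gamma\|x\|^2+\mu\|x\|_0, \tag{REG}$$

$$\min_x\ \|y-Ax\|^2+\tfrac1\gamma\|x\|^2\quad\text{s.t. }\|x\|_0\le k. \tag{CARD}$$

A leading exact approach is branch-and-bound on the perspective relaxation (Pilanci et al., 2015; Hazimeh et al., 2022). Atamtürk and Gómez (2020) derive from this relaxation linear-time rules that fix indicator variables before the search begins. Since each fixing halves the search space, they expect a speedup exponential in the number of variables fixed. They also report instances on which a few fixings remove almost all nodes.

The rules have since been carried over to logistic regression, Poisson regression and portfolio selection (Deza and Atamtürk, 2022; Kurihara and Izunaga, 2025; Wada et al., 2026). Screening has also been strengthened, by testing at every node (Guyard et al., 2022), by excluding patterns of several variables (Tan and Wang, 2025), and by using semidefinite bounds (Hou et al., 2026). These works prove safety and measure the speedup by experiment. We know of no theorem on how large the speedup can be.

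In integer programming terms, the rules are reduced-cost fixing (Crowder et al., 1983), a cheap form of probing (Savelsbergh, 1994). It is folklore that $s$ such fixings can be replaced by $s$ extra leaves if one may branch on variables that are already integral. Solvers, however, branch on fractional variables, and this restriction can have an exponential cost (Dey et al., 2024). Closest to our work, Shah et al. (2024) show for integer linear programs that a tighter relaxation can enlarge the tree under any fractional branching rule. For full strong branching they obtain an exponential increase from one cut.

### Contributions and outline

We bound the effect of screening on the tree and construct instances showing that the bounds are tight. The main observation is that screening with the node relaxation only acts on the last small part of the optimality gap. Until that part is reached, the relaxation already satisfies every fixing and cut that screening can produce. After it is reached, the remaining subtree has polynomial size unless the design is badly conditioned. Thus the worst-case speedup is exponential in the conditioning of the design, not in the number of variables fixed.

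We also show that one reduced-cost fixing can enlarge even the *smallest* tree exponentially. This strengthens the phenomenon of Shah et al. (2024) in the present setting.

Section 2 defines the trees and the screening procedures. Section 3 gives the upper bounds, Section 4 the worst-case instances, and Section 5 concludes.

## 2. Perspective relaxations & branch-and-bound trees

Problem (REG) is the minimization over $x\in\mathbb R^n$ and $z\in\{0,1\}^n$ of

$$F(x,z)=\|y-Ax\|^2+\frac1\gamma\sum_i\frac{x_i^2}{z_i}+\mu\sum_i z_i ,$$

where $0/0=0$ and $t/0=\infty$ for $t>0$. For (CARD), drop the last term and require $\sum_i z_i\le k$.

A *node* $v$ is a set of fixings $z_i=b_i\in\{0,1\}$. Its relaxation lets the other, *free*, indicators range over $[0,1]$ and has value $\zeta(v)$. For (REG), the root value is denoted $\zeta_{CR}$.

Fix an upper bound $\bar\zeta$ on the optimal value. A node is *closed* if $\zeta(v)\ge\bar\zeta$ or if its relaxation has an optimal solution with binary $z$. Otherwise it is *open*. In a *tree*, closed nodes are leaves, and each open node is split on a variable that is fractional in an optimal solution of its relaxation. The *size* of a tree is its number of leaves.

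A branching rule is *local* if its choice depends only on the branchings and relaxation solutions along the path from the root. Most-fractional branching and fixed priority orders are local.

We consider three increasingly strong kinds of screening.

**Root rules.** These are Propositions 1 and 2 of Atamtürk and Gómez (2020). For (REG), let $x^*$ solve the root relaxation and let $\delta_i=(A_i'(y-Ax^*))^2$. The rule is

$$z_i=0\ \text{ if }\ \mu-\gamma\delta_i>\bar\zeta-\zeta_{CR},\qquad z_i=1\ \text{ if }\ \gamma\delta_i-\mu>\bar\zeta-\zeta_{CR}. \tag{1}$$

For both problems, their proofs show that $z_i=b$ is fixed only if $\zeta(\{z_i=1-b\})>\bar\zeta$. This is all we use about the rule for (CARD).

**Probing.** Variables are fixed one after another. A fixing $z_i=b$ is allowed if the relaxation with $z_i=1-b$ and all earlier fixings has value above $\bar\zeta$.

**Perspective screening.** At any node, and any number of times, one may exclude a pattern $\{z_i=b_i:i\in I\}$ from the subtree by the linear cut

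$$\sum_{i\in I}|z_i-b_i|\ge1. \tag{2}$$

For $|I|=1$ the cut is a fixing. The cut is allowed if the relaxation defined by the pattern and the variable fixings then in force has value above $\bar\zeta$. This class contains the root rules, their repetition at every node, probing at every node, and the cuts of Tan and Wang (2025).

The bounds involve the parameters

$$\eta=\gamma\max_i\|A_i\|^2,\qquad \lambda=\lambda_{\min}(A'A),\qquad \kappa=\max_i\|A_i\|^2/\lambda .$$

We assume $A\ne0$. The root rules are intended for strong ridge terms, that is, for small $\eta$. For standardized columns, $1/\kappa$ is the smallest eigenvalue of the correlation matrix.

## 3. Speedup bounds for (REG) & (CARD)

**Proposition 1** (Large gaps). *For (REG), suppose that $\bar\zeta-\zeta_{CR}\ge4\eta(1+\eta)\mu$. Then the problem has exactly the same trees with and without the root rule.*

**Proposition 2** (Smallest trees). *For (REG) or (CARD), suppose that $s$ variables are fixed at the root and that the screened problem has a tree of size $\ell$. Then the original problem has a tree of size at most $(s+1)\ell$ if the fixings come from the root rules, and at most $2^s\ell$ if they come from probing.*

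**Proposition 3** (Any local branching rule). *Suppose $\lambda>0$. Let $D=\kappa+\eta$ for (REG), and $D=4(\kappa+\eta)$ for (CARD). Under any local branching rule, perspective screening changes the size of the tree, in either direction, by a factor of at most*

$$R=n\,(60+60n/D)^D .$$

*The same bound holds for the size of the smallest tree.*

We comment on the scope of these statements in §3.1 and prove them in §3.2.

### 3.1. Scope of the bounds

*Tree size and running time.* The propositions count leaves. Screening also makes each relaxation cheaper, and a general-purpose solver may use other node bounds than the exact perspective bound. The results therefore do not contradict the reported running times.

*Designs with $n>m$.* Propositions 1 and 2 need no rank assumption. The proof of Proposition 3 applies $\lambda$ only to differences of relaxation solutions with value below $\bar\zeta$. If these solutions have at most $q$ nonzeros, then $\lambda$ may be replaced by the smallest $2q$-sparse eigenvalue of $A'A$.

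*Strong branching.* This rule is not local, since it inspects the bounds of the children. For (REG), Proposition 3 holds for it with $D$ doubled; see Remark 1.

### 3.2. Derivation of the bounds

Let $(x^v,z^v)$ solve the relaxation at a node $v$, and put $c=\gamma A'(y-Ax^v)$. With $Z=\operatorname{diag}(z)$, minimizing the first two terms of $F$ over $x$ gives $y'(I+\gamma AZA')^{-1}y$. This is a smooth convex function of $z$, with partial derivatives $-c_i^2/\gamma$ at $z^v$.

Let $\mu_v=\mu$ for (REG), and let $\mu_v$ be a multiplier of the cardinality constraint for (CARD). With $\tau=\sqrt{\gamma\mu_v}$, the optimality conditions give $x_i^v=z_i^vc_i$ for all $i$ and, for free $i$,

$$z_i^v<1\Rightarrow|c_i|\le\tau,\qquad z_i^v>0\Rightarrow|c_i|\ge\tau. \tag{3}$$

At an open node of (CARD) we have $\mu_v>0$, and hence $\sum_iz_i^v=k$. Otherwise every fractional $z_i^v$ would have $x_i^v=0$ and could be rounded down.

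Expanding the squares shows that every $(x,z)$ feasible at $v$ satisfies

$$F(x,z)-\zeta(v)\ \ge\ \|A(x-x^v)\|^2+\frac1\gamma\sum_i\left[\frac{(x_i-z_ic_i)^2}{z_i}+(\tau^2-c_i^2)(z_i-z_i^v)\right]. \tag{4}$$

Equality holds for (REG), and for (CARD) when $\sum_iz_i=k$. By (3), both terms in each bracket are nonnegative. The first term on the right is the familiar source of gap-based safe regions (Fercoq et al., 2015; Cory-Wright and Gómez, 2023).

#### 3.2.1. Derivation of Proposition 1

*Proof.* Let $c$ be the vector above for the root, and let $G=(\bar\zeta-\zeta_{CR})/\mu$. For a screened variable $i$, put $r=|c_i|/\tau$. Rule (1) fixes $z_i=0$ when $G<1-r^2$, and $z_i=1$ when $G<r^2-1$.

Let $(x,z)$ be optimal at a node that leaves $i$ free and has value below $\bar\zeta$. Suppose that $z_i$ violates the fixing. By (3), the number $\tilde c_i=\gamma A_i'(y-Ax)$ satisfies $|\tilde c_i-c_i|\ge\tau|1-r|$. The Cauchy–Schwarz inequality then gives

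$$\|A(x-x^*)\|^2\ge\mu(1-r)^2/\eta .$$

If the fixing is $z_i=0$, then (4) at the root yields $(1-r)^2/\eta<G<2(1-r)$. Hence $G<4\eta$.

If the fixing is $z_i=1$, then the $i$-th bracket in (4) equals

$$z_i(\tilde c_i-c_i)^2+\tau^2(r^2-1)(1-z_i)\ \ge\ \tau^2(r-1)^2 .$$

Therefore $(1+1/\eta)(r-1)^2<G<(r-1)^2+2(r-1)$. This gives $r-1<2\eta$, and so $G<4\eta(1+\eta)$.

Both cases contradict the hypothesis. Thus the optimal solutions of all such nodes satisfy every fixing. No screened variable is ever branched on, and imposing the fixings changes neither the closed nodes nor the solutions at the open ones. ∎

#### 3.2.2. Derivation of Proposition 2

The idea is to impose a fixing, by branching, only when the relaxation violates it.

*Proof.* Number the fixings in the order in which they were made. We follow the screened tree. The current node $v$ consists of the branchings of a screened node $v'$ and some of the $s$ fixings. If $v$ is closed, we stop. Otherwise take an optimal solution at $v$.

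Suppose that it satisfies all the fixings. Then $\zeta(v)=\zeta(v')$, so every optimal solution at $v'$ is optimal at $v$. Hence $v'$ is open, and we copy its branching.

Otherwise let $j$ be the first violated fixing. Its variable is fractional, since the opposite binary value would force $\zeta(v)>\bar\zeta$. Branch on it, and continue to follow $v'$ in the child that agrees with the fixing.

For the root rules, the other child is closed. For probing, every solution of value below $\bar\zeta$ in the other child violates one of the first $j-1$ fixings, and the first violated one is again fractional. Branching on these variables closes that child with at most $2^{j-1}$ leaves.

Without these side subtrees, the new tree has at most $\ell$ leaves. Each of its paths carries at most one side subtree for each $j$. The size is therefore at most $\ell(1+s)$ for the root rules, and at most $\ell(1+\sum_{j\le s}2^{j-1})=2^s\ell$ for probing. ∎

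#### 3.2.3. Derivation of Proposition 3

Let $\Delta_v=\eta\mu$ for (REG) and $\Delta_v=4\eta\mu_v$ for (CARD). Call an open node of the unscreened problem *wide* if $\bar\zeta-\zeta(v)\ge\Delta_v$, and *narrow* otherwise. Since $\lambda>0$ and $\tau>0$, inequality (4) shows that the solution at an open node is unique.

**Lemma 1.** *The solution at a wide node $v$ satisfies every cut that perspective screening adds at $v$ or at an ancestor of $v$.*

*Proof.* Suppose not, and take the first violated cut (2). Then $\sum_{i\in I}|z_i^v-b_i|<1$, so each $z_i^v$ with $i\in I$ either equals $b_i$ or is fractional. Obtain $z$ from $z^v$ by moving these coordinates to $b_i$.

For (CARD), we also restore the sum $k$, using the set $J$ of fractional coordinates outside $I$. The required sum over $J$ is an integer at distance less than one from $\sum_{i\in J}z_i^v$. It therefore lies in $[0,|J|]$ and can be reached by a total movement of less than one.

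Thus $\|z-z^v\|_1<1$ for (REG), and $\|z-z^v\|_1<2$ for (CARD). Only fractional coordinates have moved, and these have $|c_i|=\tau$. With $x_i=z_ic_i$, equality in (4) gives

$$F(x,z)-\zeta(v)=\Big\|\sum_i(z_i-z_i^v)c_iA_i\Big\|^2\le\eta\mu_v\|z-z^v\|_1^2<\Delta_v. \tag{5}$$

The point $z$ matches the pattern. It also satisfies the fixings in force when the cut was added, because $z^v$ does and no integral coordinate has moved. Since $F(x,z)<\bar\zeta$, the cut was not allowed. ∎

**Lemma 2.** *With or without screening, a subtree rooted at a narrow node $v$ has at most $R$ leaves.*

*Proof.* Put $\sigma=\gamma\lambda/(1+\gamma\lambda)$, so that $\Delta_v/(\sigma\mu_v)=D$. In (4), bound the first term below by $\lambda\|x-x^v\|^2$ and multiply by $\gamma$. A coordinate $i$ that is free at $v$ and has $z_i\in\{0,1\}$ then contributes at least

$$\sigma c_i^2(z_i-z_i^v)^2+(\tau^2-c_i^2)(z_i-z_i^v),$$

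as one sees by minimizing over $x_i$. This is at least $\sigma\tau^2(z_i-z_i^v)^2$. The claim is clear if $|c_i|\ge\tau$ or $z_i=z_i^v$. In the remaining case $z_i^v=0$ and $z_i=1$, and it follows from $\sigma\le1$.

Consequently, an open descendant of $v$ reached by the branchings $z_i=b_i$, $i\in I$, satisfies

$$\sum_{i\in I}(b_i-z_i^v)^2<D. \tag{6}$$

For $t\ge4$, give each descendant the weight $\exp(-t\sum_{i\in I}(b_i-z_i^v)^2)$. The two children of a node together have its weight times $e^{-t\theta^2}+e^{-t(1-\theta)^2}$, for some $\theta\in[0,1/2]$. We claim that

$$\log\big(e^{-t\theta^2}+e^{-t(1-\theta)^2}\big)\le e^{2t\theta-t}-t\theta^2\le e^{1-t}.$$

The first inequality uses $\log(1+u)\le u$. The second is immediate for $\theta\le1/(2t)$. On $[1/(2t),1/2]$, the convex function $2t\theta-t-\log(t\theta^2)$ is nonpositive at both endpoints, so the middle expression is nonpositive.

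Each level of the subtree therefore has total weight at most $\exp(ne^{1-t})$. By (6), each open node has weight above $e^{-tD}$. Open nodes occupy at most $n$ levels, so there are at most $n\exp(tD+ne^{1-t})$ of them.

With $t=4+\log(1+n/D)$, this number is at most $n(58+58n/D)^D$. There is one more leaf than there are open nodes. Since $D\ge1$, the lemma follows. ∎

*Proof of Proposition 3.* Grow the screened and unscreened trees together. By Lemma 1 and uniqueness, a wide node has the same solution in both, so the local rule branches in the same way. Stop on each path at the first node that is not wide, and let $M$ be the number of such nodes.

If such a node is closed without screening, then it is closed with screening, because a binary solution of value below $\bar\zeta$ violates no allowed cut. If it is narrow, Lemma 2 applies. Both sizes therefore lie between $M$ and $RM$.

Any given tree is produced by some local rule, which gives the claim on smallest trees. ∎

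**Remark 1.** For (REG), inequality (5) shows that branching raises the bound by less than $\eta\mu$. If $\bar\zeta-\zeta(v)\ge2\eta\mu$, every candidate child of $v$ is therefore wide or has a binary solution of value below $\bar\zeta$. Screening does not change its bound. Doubling $\Delta_v$ extends the proof to strong branching.

## 4. Worst-case instances

All instances in this section are of (REG), with $\bar\zeta$ equal to the optimal value and $\eta\le1$.

**Proposition 4** (Tightness of Proposition 2). *Let $s,N\ge1$.*

*(a) There is an instance on which the root rule fixes exactly $s$ variables, every tree has size $(s+1)2^N$ before screening, and every tree has size $2^N$ after it.*

*(b) There is an instance on which probing fixes $s$ variables and closes the root, whereas every unscreened tree has size at least $1.6^s$.*

**Proposition 5** (Tightness of Proposition 3). *For each integer $K\ge6$ and all large $N$, there is an instance with $n=3N+1$ and $\kappa\le K+2$ on which the root rule fixes exactly one variable. Under most-fractional branching, this fixing reduces the size of the tree from at least $\binom N{K-3}$ to $O(N^2)$. On a second such instance, it increases the size from $O(N^2)$ to at least $\binom N{K-3}$.*

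Propositions 3 and 5 together show that, for a fixed bound $\kappa$ and $\eta\le1$, the largest effect of screening on (REG) is a factor of $n^{\kappa\pm O(1)}$.

**Proposition 6** (Slowdown for every branching rule). *For $N\ge64$, there is an instance with $n=2N+1$ that most-fractional branching solves with $O(N^2)$ leaves. The root rule fixes exactly one variable, after which every tree has at least $1.6^N$ leaves.*

### 4.1. From quadratic programs to regression data

Let $f(z)=z'Qz+q'z+q_0$ with $Q\succ0$. Take

$$A=Q^{1/2},\qquad \mu=1/\gamma,\qquad y=A^{-1}(\mathbf 1/\gamma-q/2).$$

Up to an additive constant, $F(x,z)=f(x)+\gamma^{-1}\sum_i(x_i-z_i)^2/z_i$. Its minimum over $x$ is

$$f_\gamma(z)=f(z)-\tfrac\gamma4\,\nabla f(z)'Z(I+\gamma QZ)^{-1}\nabla f(z).$$

As $\gamma\to0$, the function $f_\gamma$ and its gradient converge uniformly on $[0,1]^n$ to $f$ and $\nabla f$. The quantities $\mu-\gamma\delta_i$ in (1) are the partial derivatives of $f_\gamma$ at the root solution.

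There are finitely many nodes, and $f$ has a unique minimizer on each. Hence, for small $\gamma$, all strict inequalities among node values, the optimal value, root derivatives and coordinates of minimizers carry over from $f$ to the regression instance. A coordinate held at $0$ or $1$ by a nonzero derivative also stays there.

The arguments below use only such properties. It therefore suffices to construct $f$.

### 4.2. Many fixed variables

*Proof of Proposition 4(a).* Let

$$h(p,u,u')=4(p-\tfrac12)^2+(u-6p+4)^2+(u'+6p-2)^2 .$$

Its minimizers on the cube are as follows.

| Status of $p$ | Minimizer | Value | $(\partial_uh,\partial_{u'}h)$ |
|---|---|---|---|
| free | $(\frac12,0,0)$ | $2$ | $(2,2)$ |
| $p=1$ | $(1,1,0)$ | $18$ | $(-2,8)$ |
| $p=0$ | $(0,0,1)$ | $18$ | $(8,-2)$ |

Thus $u+u'$ records whether $p$ has been branched on. Define

$$f=\sum_{j=1}^Nh(p_j,u_j,u_j')+\sum_{i=1}^s(Hw_i^2+\rho w_i),\qquad \rho=18\Big(N-\sum_j(u_j+u_j')\Big)-1,$$

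where $H>9s$ is large enough to make $f$ strictly convex.

Consider a node that fixes some but not all of the $p_j$. The points in the table have $\rho\ge17$, so together with $w=0$ they satisfy the optimality conditions. Only the free $p_j$ are fractional, and the value is at most $18N-16$.

At the root, the value is $2N$ and $\partial f/\partial w_i=18N-1$. By convexity, any point with $w_i=1$ has value above $18N$, so the optimal value is $18N$. The gap is $16N$, and the root rule fixes exactly the $w_i$. Every screened tree must branch on all the $p_j$ along each path, and so has $2^N$ leaves.

Without screening, consider a node at which all the $p_j$ are fixed, $r\ge1$ of the $w_i$ are free, and the other $w_i$ are zero. Now $\rho=-1$, and each free $w_i$ equals $1/(2H)$. The derivatives in the table change by at most $9s/H<1$ and keep their signs. The value is $18N-r/(4H)$, so the node is open and must be split on some $w_i$. The child $w_i=1$ is closed. Each of the $2^N$ leaves is therefore replaced by $s+1$ leaves. ∎

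For part (b) we use an equality knapsack, in the spirit of Jeroslow (1974). Let

$$a_j=N(-3)^j\quad(j=1,\dots,N),\qquad g(u)=(1+a'u)^2 . \tag{7}$$

The binary minimum of $g$ is $1$, attained at $u=0$. On the cube,

$$\Big|1+\sum_{i<j}a_iu_i\Big|<|a_j|/2. \tag{8}$$

In particular, $g>1$ whenever $u_j=1$ and all later items are zero.

Add to $g$ the perturbation $\varepsilon e'u+\varepsilon^{3/2}\|u\|^2$, where $e_j=r_j|a_j|$ and the unit costs $r_j>0$ are distinct. At a node where $a'u=-1$ is solvable, the minimizer tends to the greedy solution as $\varepsilon\to0$. That solution fills the free items of the required sign in order of increasing unit cost. Since every $a_j$ is a multiple of $3$, exactly one item $j$ is fractional, at distance at least $1/|a_N|$ from $\{0,1\}$.

To verify this, hold the other items at their greedy values and minimize over $u_j$. The derivative in another free item $i$ is then $\varepsilon|a_i|(r_i\mp r_j)+O(\varepsilon^{3/2})$, with the minus sign when $a_ia_j>0$. It is nonzero and has the sign that optimality requires.

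Let $e^\uparrow$ be the cost vector with $r_j=j$, and let $e^\downarrow$ be the one with $r_j=N+1-j$.

*Proof of Proposition 4(b).* Take $N=s$ and $e=e^\uparrow$. By (8), probing fixes $u_N,u_{N-1},\dots,u_1$ to zero in turn.

Without screening, item $1$ is fractional at the root. Suppose that item $j$ is fractional at a node that fixes only earlier items.

- In the child $u_j=0$, the greedy solution passes to the next item of the same sign, which is $j+2$.
- In the child $u_j=1$, inequality (8) shows that the earlier items cannot restore the equation and that item $j+1$ can.

If the item named exists, it is the only fractional one, and the child is open because its value is $O(\varepsilon)$. The least number $L_j$ of leaves below such a node thus satisfies $L_j\ge L_{j+1}+L_{j+2}$, with $L_{N+1}=L_{N+2}=1$. Hence $L_1\ge1.6^N$. ∎

### 4.3. One fixed variable

We now build a switch through which one screened variable $w$ selects between two perturbations $e^0$ and $e^1$ of a given problem.

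Let $N\ge64$, $\varphi=N^{-1/2}$ and $K\ge6$. Let $g(u)$ be a nonnegative quadratic that vanishes somewhere on the cube and whose binary minimum $B$ satisfies

$$0<B\le K(1-4\varphi)-\tfrac32 .$$

For $p\in\mathbb R^N$, define

$$T(p,w)=K\sum_j(p_j-\varphi+\varphi w)^2+\sum_j(p_j-\varphi)^2+w^2+2\big(K-(K+1)\omega\big)w,$$

$$f(p,w,u)=T(p,w)+g(u)+\varepsilon\Big[\Big(1-\frac w\omega\Big)e^0+\frac w\omega\,e^1\Big]'u+\varepsilon^{3/2}\|u\|^2 .$$

We choose $\omega>0$ small, then $\varepsilon$, then $\gamma$. The quadratic part of $T$ dominates the identity, and the coupling between $w$ and $u$ is $O(\varepsilon)$. The last term therefore makes $f$ strictly convex. Direct calculation gives

$$T(p,0)=(K+1)\sum_j(p_j-\varphi)^2,\qquad T(0,w)=(K+1)(1+w^2-2\omega w),$$

$$\partial_wT(p,0)=2K\varphi\sum_j(p_j-\varphi)+2K-2(K+1)\omega .$$

The switch has three properties.

**(S1) The root rule fixes $w=0$ and nothing else.** The root solution has $p=\varphi\mathbf 1$, $w=0$ and value $O(\varepsilon)$. The best binary point with $w=0$ has value $K+1+B+O(\varepsilon)$. The root derivative in $w$ is $2K-2(K+1)\omega+O(\varepsilon)$, which is larger. So that point is optimal and $w$ is fixed. All other root derivatives tend to zero with $\varepsilon$.

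**(S2) Branching first on the $p_j$ gives $O(N^2)$ leaves and one further node, $p=0$.** At any other node that fixes only variables $p_j$, set the free $p_j$ to $\varphi$. Then $\partial_wT(p,0)\ge2K/N-2(K+1)\omega>0$. With or without screening, the solution therefore has these values of $p$, has $w=0$, and keeps $u$ at its root value.

If two of the $p_j$ equal one, or if all are fixed and $p\ne0$, then $T(p,0)\ge(K+1)(2-4\varphi)>K+1+B$. Such nodes are closed, which leaves $O(N^2)$ open nodes.

**(S3) Below $p=0$, screening determines the perturbation.** If $w$ is fixed to zero, the linear term in $u$ is $\varepsilon e^0$. If $w$ is free, then $w=\omega+O(\varepsilon)$ and the linear term is $\varepsilon e^1+O(\varepsilon^2)$. In both cases, for small $\omega$, a node is open if the minimum of $g$ on it is below $B$, and closed if that minimum is above $B$.

*Proof of Proposition 5.* Let $B=K(1-4\varphi)-\frac32$ and $\theta=\sqrt{B/((K+1)N)}$, so that $\theta<\varphi$. Take

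$$g(u)=K\sum_{j\le N}(u_j-\theta)^2+\sum_{N<j\le2N}(u_j-\theta)^2,$$

whose binary minimum is $B$. Call the first $N$ variables *heavy* and the others *light*. Let $e^1$ equal $1$ on the heavy variables and $0$ on the light ones. Let $e^0=-e^1$, and take $\omega<\theta$.

The matrix $Q$ has diagonal entries at most $K+1$ and smallest eigenvalue at least $1-O(\varepsilon)$. Hence $\kappa\le K+2$. Since $\theta<\varphi$, most-fractional branching starts with the $p_j$, and we need only examine the subtree at $p=0$.

With screening, free heavy variables equal $\theta+\varepsilon/(2K)+o(\varepsilon)$, and free light variables equal $\theta+o(\varepsilon)$. The heavy ones are chosen first. Setting one of them to $1$ closes the node, since $K(1-\theta)^2>B$. Once all are zero, setting a light variable to $1$ closes the node, since $(1-\theta)^2>B/(K+1)=N\theta^2$. The subtree has $2N+1$ leaves.

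Without screening, free heavy variables equal $\theta-\varepsilon/(2K)+o(\varepsilon)$, so the light ones are chosen first. A node that fixes only light variables, at most $K-3$ of them to one, has

$$\min g\le K-3+N\theta^2<K-2<B$$

for large $N$. It is therefore open. All $\binom N{K-3}$ assignments of the light variables with $K-3$ ones are reached.

Exchanging $e^0$ and $e^1$ exchanges the two behaviors. The only difference is one final branching on $w$ in the small tree. ∎

*Proof of Proposition 6.* Apply the switch to the knapsack (7), with $B=1$, $K=6$, $e^0=e^\uparrow$, $e^1=e^\downarrow$ and $\omega<1/|a_N|$.

After screening, $f$ separates in $p$ and $u$. In any tree, follow the child $p_j=0$ whenever some $p_j$ is branched on. The term $T$ then stays at most $K+1$. The knapsack nodes counted in the proof of Proposition 4(b) therefore remain open, and each has a single fractional item. The tree has at least $1.6^N$ leaves.

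Before screening, the fractional item at the root has value $1/(3N)+O(\varepsilon)<\varphi$. Most-fractional branching thus starts with the $p_j$. Below $p=0$, the greedy solution uses the largest free item of the required sign, and $w$ is chosen only when no item is fractional.

The subtree has a spine along which the odd, that is negative, items are set to zero in decreasing order. In a side branch $u_j=1$, the even items above $j$ are branched on in decreasing order. By (8), setting one of them to $1$ closes the node, and so does setting all of them to $0$. Each side branch therefore has $O(N)$ leaves.

At the end of the spine, $u=0$ and the free items have positive derivatives. One branching on $w$ finishes the search. With (S2), the total is $O(N^2)$ leaves. ∎

**Remark 2.** Proposition 3 does not extend to rules that use a stronger relaxation than the tree does. Take $f(z)=\sum_j(z_j-\theta)^2$, with $\theta<\frac12$ so close to $\frac12$ that $(n-1)(1-\theta)^2<n\theta^2$. Then $\kappa=1$ and every tree has $2^n$ leaves. The optimal perspective relaxation of Dong et al. (2015) is exact when $A'A$ is diagonal, so probing with it can fix any variable to zero. Fixing $s$ variables divides the size by exactly $2^s$.

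## 5. Conclusion

The root rules shrink the smallest tree by a factor of at most $s+1$, and they can enlarge it exponentially. On well-conditioned designs with a strong ridge term, even probing and screening cuts at every node change the tree only polynomially. On such designs, an exponential reduction requires inferences beyond perspective screening, such as those in Remark 2.

Three questions remain open. Our instances are for (REG), so the constant $4$ in the exponent for (CARD) may not be sharp. The worst-case base for probing lies between $1.6$ and $2$. Finally, we have not compared the trees built with and without screening by rules, such as pseudocost branching, that use information from other parts of the tree.

## References

Atamtürk, A. and Gómez, A. (2020). Safe screening rules for $\ell_0$-regression. arXiv:2004.08773.

Cory-Wright, R. and Gómez, A. (2023). Efficient cross-validation for sparse linear regression. arXiv:2306.14851.

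Crowder, H., Johnson, E. L., and Padberg, M. (1983). Solving large-scale zero-one linear programming problems. *Operations Research*, 31.

Dey, S. S., Dubey, Y., Molinaro, M., and Shah, P. (2024). A theoretical and computational analysis of full strong-branching. *Mathematical Programming*, 205.

Deza, A. and Atamtürk, A. (2022). Safe screening for logistic regression with $\ell_0$-$\ell_2$ regularization. arXiv:2202.00467.

Dong, H., Chen, K., and Linderoth, J. (2015). Regularization vs. relaxation: A conic optimization perspective of statistical variable selection. arXiv:1510.06083.

Fercoq, O., Gramfort, A., and Salmon, J. (2015). Mind the duality gap: Safer rules for the lasso. arXiv:1505.03410.

Guyard, T., Herzet, C., and Elvira, C. (2022). Node-screening tests for the $\ell_0$-penalized least-squares problem. *ICASSP*. arXiv:2110.07308.

Hazimeh, H., Mazumder, R., and Saab, A. (2022). Sparse regression at scale: Branch-and-bound rooted in first-order optimization. *Mathematical Programming*, 196.

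Hou, D., Nguyen, T. P. D., Toh, K.-C., and Wang, G. (2026). Sparsity-cone SDP relaxations and applications to variable fixing for sparse quadratic programs. arXiv:2606.22894.

Jeroslow, R. G. (1974). Trivial integer programs unsolvable by branch-and-bound. *Mathematical Programming*, 6.

Kurihara, K. and Izunaga, Y. (2025). A scalable mixed-integer conic optimization approach to cardinality-constrained Poisson regression with safe screening. arXiv:2504.12819.

Pilanci, M., Wainwright, M. J., and El Ghaoui, L. (2015). Sparse learning via Boolean relaxations. *Mathematical Programming*, 151.

Savelsbergh, M. W. P. (1994). Preprocessing and probing techniques for mixed integer programming problems. *ORSA Journal on Computing*, 6.

Shah, P., Dey, S. S., and Molinaro, M. (2024). Non-monotonicity of branching rules with respect to linear relaxations. Preprint.

Tan, H. and Wang, G. (2025). Screening cut generation for sparse ridge regression. arXiv:2505.01082.

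Wada, N., Ikeda, S., Takano, Y., and Gotoh, J. (2026). Safe screening rules for portfolio optimization with linear and cardinality constraints. arXiv:2608.01871.
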